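\documentclass[envcountsame,envcountsect,runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,xspace}

\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}\xspace}
\newcommand{\SH}{\ensuremath{\mathcal{SH}}\xspace}
\newcommand{\SHI}{\ensuremath{\mathcal{SHI}}\xspace}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\V}{\forall}
\newcommand{\E}{\exists}
\newcommand{\sq}{\sqsubseteq}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\Sub}{\nm{Sub}}
\newcommand{\Keep}{\nm{Keep}}
\newcommand{\Trans}{\nm{Trans}}
\newcommand{\Reach}{\nm{Reach}}
\newcommand{\ins}[1]{\mathsf{#1}}
\newcommand{\code}[1]{\langle #1\rangle}

\title{On the Exponent of Checking Satisfiability\\ of a Knowledge Base\\
in the Description Logics SH and SHI}
\author{Claude}
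\date{Autonomous unpublished manuscript}
\titlerunning{On the Exponent of Checking Satisfiability in \SH and \SHI}
\institute{}

\begin{document}
\maketitle \sloppy

\begin{abstract}
The eight description logics between \ALC and \SHI are all \EXPTIME-complete,
but their exponents differ. We prove, without any complexity assumption, that
checking consistency of a concept w.r.t.\ an RBox and a TBox, with $n$ symbols
in total, takes time $2^{\Theta(n\log n)}$ in \SH and $2^{\Theta(n^2)}$ in \SHI,
against $2^{\Theta(n)}$ in the other six logics. Satisfiability of a knowledge
base with $n$ individuals and an ontology of size $n$ can be checked in time
$2^{O(n^3)}$ in \SHI and $2^{O(n^2)}$ in the other seven logics. We show that
neither degree can be lowered unless 3-SAT with $N$ clauses is solvable in time
$2^{O(N^{1-\delta})}$ for some $\delta>0$. Nguyen's cut-free tableau procedure
for \SHI meets all of these upper bounds without modification.

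\medskip\noindent
\textbf{Keywords}: description logics, transitive roles, tableaux, global
caching, lower bounds.
\end{abstract}

\section{Introduction}

Ontologies often describe parts, locations and ancestors by means of relations
that are transitive, are special cases of one another, and are used in both
directions. The description logic (DL) \SHI, a fragment of the logic behind OWL,
adds exactly these three features to \ALC: transitive roles, role inclusions and
inverse roles. Allowing any subset of them gives eight logics.

Two standard problems for these logics are $Sat$, satisfiability of a knowledge
base, and its special case $Cons$, consistency of a concept w.r.t.\ an RBox and
a TBox. Both are \EXPTIME-complete in all eight logics~\cite{FL79,Tobies01}.
A decision procedure for them is therefore called optimal as soon as it runs in
time $2^{p(n)}$ for some polynomial~$p$.

In this paper we ask what the exponent has to be. The question comes from the
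cut-free tableau procedure for $Sat$ in \SHI given by Nguyen~\cite{Nguyen11}.
Its running time is bounded there by an exponential in the size of a closure
set. This set contains formulas $a\!:\!\V R.C$, in which the individual $a$, the
role $R$ and the concept $C$ can vary independently. It may thus have cubically
many members, and quadratically many when there is just one individual. The same
happens already in \SH. Do these products come from the analysis, from the
procedure, or from the logic?

The pairs $(R,C)$ occur also in the tableau procedures
of~\cite{HS99,GN07,NS10} and in the usual elimination of
transitivity~\cite{Tobies01}. The classical lower bound, by Fischer and
Ladner~\cite{FL79}, spends a propositional symbol on each tape cell of an
alternating machine, and so gives an exponent linear in the number of symbols.
Transitive roles with role hierarchies are known to cause a jump to a larger
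complexity class when combined with inverses and role conjunctions~\cite{GK08},
or with conjunctive queries~\cite{ELOS09}. Kazakov~\cite{Kazakov08} used such a
jump to show that eliminating complex role inclusions needs an exponential
blow-up. Arguments of this kind cannot separate logics within one class.
Parameterized analyses such as~\cite{deHaan18} concern other parameters.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
\ logic & \ $Cons$, input of size $n$\ \ &
\ $Sat$, ontology of size $n$, $n$ individuals\ \ \\
\hline
\ \SHI & \rule{0pt}{2.8ex}$2^{\Theta(n^2)}$ & $2^{O(n^3)}$, not $2^{O(n^{3-\varepsilon})}$\\
\ \SH & $2^{\Theta(n\log n)}$ & $2^{O(n^2)}$, not $2^{O(n^{2-\varepsilon})}$\\
\ the other six\ \ & $2^{\Theta(n)}$ & $2^{O(n^2)}$, not $2^{O(n^{2-\varepsilon})}$\\
\hline
\end{tabular}
\medskip
\caption{Deterministic time. The negative entries of the last column assume that
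3-SAT with $N$ clauses is not solvable in time $2^{O(N^{1-\delta})}$ for any
$\delta>0$. All other entries are unconditional.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} gives our answer. In \SHI the product of roles and
concepts is inherent, and, under the stated assumption, so is the further factor
for individuals. In \SH the roles contribute only a logarithmic factor. This
factor is unavoidable, but it does not multiply with the number of individuals.
For $Cons$, our bounds are tight for every number of transitive roles, and they
also give the worst-case size of a smallest model. It follows that the optimal
size of a polynomial-time elimination of transitivity from instances of $Cons$
is $\Theta(n\log n)$ for \SH and $\Theta(n^2)$ for \SHI. Nguyen's procedure
attains every upper bound in the table, without being told which logic its input
belongs to.

The upper bounds in the first and last rows follow by standard
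methods~\cite{Pratt79,Nguyen11}, and the bound $2^{\Omega(n)}$ is essentially
that of~\cite{FL79}. We include them for comparison. Our upper bound for \SH
uses an ordering by recency, similar to the latest appearance records
of~\cite{GH82}. Our lower bounds follow the scheme of~\cite{FL79}, but keep the
tape in the transitive roles instead of in concept names. For ABoxes we also use
the known idea of checking consistency by sorting~\cite{GS89}.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:main} presents the
encoding of memory by roles and states the results. Section~\ref{sec:proofs}
contains the proofs, and Section~\ref{sec:conc} some final remarks.

\section{Notation and Semantics of \SHI}\label{sec:prel}

A {\em role} is a role name $r$ or its inverse $r^-$, with $(r^-)^-=r$.
{\em Concepts} are built from concept names, $\top$ and $\bot$ by $\lnot$,
$\sqcap$, $\sqcup$, $\V R$ and $\E R$. A {\em knowledge base} $(\mR,\mT,\mA)$
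consists of three finite sets: an RBox $\mR$ of axioms $R\sq S$ and
$R\circ R\sq R$, a TBox $\mT$ of axioms $C\sq D$, and a nonempty ABox $\mA$ of
assertions $a\!:\!C$ and $R(a,b)$. An interpretation $\mI$ assigns sets to
concepts, binary relations to roles and elements to individuals in the usual
way, and reads $\sq$ as inclusion. $Sat$ asks whether a knowledge base has a
model. $Cons$ is the case $\mA=\{a\!:\!C\}$.

We write $\sq_\mR$ for the least preorder on roles that contains the inclusions
of $\mR$ and is preserved by inverting both sides. A role is {\em transitive} if
$\mR$ declares it or its inverse to be so. Throughout, $L$ is one of the eight
logics obtained by allowing or forbidding transitivity axioms, role inclusions
and inverse roles. \SH forbids only inverse roles. We call the six logics other
than \SH and \SHI {\em basic}. Each of them lacks transitivity axioms or role
inclusions.

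{\em Size} means the number of symbols, a name being one symbol. The {\em
ontology size} of a knowledge base is the total size of $\mR$, $\mT$ and the
distinct concepts and roles used in the assertions of $\mA$. An {\em
$(n,k,\ell)$-knowledge base}, where $0\le k\le n$ and $\ell\ge1$, has ontology
size at most $n$, at most $k$ transitive role names and at most $\ell$
individuals. We consider only names occurring in the input and number them
consecutively, so an input of size $n$ is written with $O(n\log n)$ bits.
Algorithms are deterministic multi-tape Turing machines, and logarithms are
binary.

For the upper bounds we assume, at a linear cost, that concepts are in negation
normal form and that $\mT$ is a set of concepts required to hold everywhere. For
a set $X$ of concepts let
\begin{align*}
H(X) &= X\cup\{\V R.C \mid \V S.C\in X,\ R\sq_\mR S\},\\
\Keep(X,R) &= \{\V S.C\in X \mid R\sq_\mR S,\ S \text{ is transitive}\},\\
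\Trans(X,R) &= \{C\mid \V R.C\in X\}\cup\Keep(X,R).
\end{align*}
In a model of $\mR$, if $X$ holds at $x$ then $H(X)$ holds at $x$ and
$\Trans(X,R)$ holds at every $R$-successor of $x$. We write $X\to_R X'$ if
$\Trans(X,R)\subseteq X'$ and $\Trans(X',R^-)\subseteq X$. A set $X$ is {\em
saturated} if $X=H(X)$, it contains neither $\bot$ nor a pair $A,\lnot A$, and
it contains both conjuncts of each of its conjunctions and a disjunct of each of
its disjunctions. We use the following lemma on model graphs.

\begin{lemma}[{\cite[Lemma 4.4]{Nguyen11}}]\label{lem:graph}
Let $\Delta$ be a finite nonempty set, with a saturated set $X_x$ for each
$x\in\Delta$ and a relation $E(R)$ on $\Delta$ for each role $R$. Suppose that
$(x,y)\in E(R)$ implies $X_x\to_R X_y$, and that for each $\E R.C\in X_x$ there
is $(x,y)\in E(R)$ with $C\in X_y$. Then $\mR$ has a model $\mI$ with domain
$\Delta$ such that $E(R)\subseteq R^\mI$ for all $R$ and $X_x$ holds at $x$ for
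all $x$.
\end{lemma}

\section{The Exponents for \SHI and Its Sublogics}\label{sec:main}

Let $r_1,\ldots,r_\rho$ be transitive subroles of a role $s$, and let
$A_1,\ldots,A_\mu$ be concept names. We regard the concepts $\V r_i.A_j$ as the
entries of a matrix. There are $\rho\mu$ of them, but $O(\rho+\mu)$ symbols
suffice to manipulate them all.

A {\em matrix} is a set $Z\subseteq\{1,\ldots,\rho\}\times\{1,\ldots,\mu\}$.
The following {\em instructions} act on it:
\begin{itemize}
\item $\ins{clear}(i)$ removes all entries of row $i$;
\item $\ins{fill}(j)$ adds all entries of column $j$;
\item $\ins{put}(i,j)$ adds the entry $(i,j)$;
\item $\ins{zero}(i,j)$, $\ins{fail}$ and $\ins{skip}$ change nothing.
\end{itemize}
A {\em matrix program} $P$ assigns to each {\em control word}
$c\in\{0,1\}^\theta$ an instruction, a mode (existential or universal) and a
word $\nm{next}(c)\in\{0,1\}^{\theta-1}$. A {\em position} is a pair $(c,Z)$.
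Its successors are $(\nm{next}(c)0,Z')$ and $(\nm{next}(c)1,Z')$, where $Z'$ is
the result of applying the instruction of $c$ to $Z$. The position is {\em bad}
if this instruction is $\ins{fail}$, or is $\ins{zero}(i,j)$ with $(i,j)\in Z$.
A set of positions is {\em closed} if it contains no bad position, at least one
successor of each existential member, and both successors of each universal
member. A position is {\em safe} if it belongs to a closed set. The safe
positions themselves form a closed set.

The program is given as a Boolean circuit with inputs
$\nm{In}_1,\ldots,\nm{In}_\theta$ and gates of fan-in at most two. Its outputs
are:
\begin{itemize}
\item $\nm{Next}_g$ ($1\le g<\theta$), the bits of $\nm{next}(c)$, and
$\nm{Univ}$, the mode;
\item $\nm{Fail}$, $\nm{Fill}$, $\nm{Put}$, $\nm{Zero}$, true iff the
instruction is of that kind;
\item $\nm{Row}_i$ and $\nm{Col}_j$, true iff the instruction mentions row $i$,
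resp.\ column $j$;
\item $\nm{Clr}_h$ ($1\le h\le\rho$), true iff the instruction is
$\ins{clear}(h)$, and $\nm{Clr}_0$, true iff it is not a $\ins{clear}$
instruction.
\end{itemize}
Let $|P|$ be the number of inputs, gates and outputs. We use all of them as
concept names. Let $\nm{Gates}$ be a Boolean concept of size $O(|P|)$ saying
that each gate and output has the value determined by its predecessors. With one
more concept name $G$, let $[c]$ be the conjunction of $G$ and the literals over
$\nm{In}_1,\ldots,\nm{In}_\theta$ that spell~$c$.

\begin{table}[t]
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|cl|}
\hline
 & r_i\circ r_i\sq r_i \qquad r_i\sq s \qquad
   z_i\sq r_i \qquad z_i\sq z \qquad w_i\sq r_i \qquad w_i\sq w\ \\
 & p_i\sq r_i \qquad p_i\sq p_{i-1} \qquad q_i\sq r_i \qquad q_i\sq q_{i+1}\\
 & e_h\sq t \qquad e_h\sq p_{h-1} \qquad e_h\sq q_{h+1}\\
\hline
\ (1)\ & G\sq \nm{Gates}\sqcap\lnot\nm{Fail}\sqcap\V t.G\\
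(2) & G\sqcap\nm{Next}_g\sq\V t.\nm{In}_g \qquad
      G\sqcap\lnot\nm{Next}_g\sq\V t.\lnot\nm{In}_g\\
(3) & G\sqcap\nm{Clr}_h\sq\E e_h.\top \qquad
      G\sqcap\nm{Clr}_h\sqcap\nm{Univ}\sq
      \E e_h.\nm{In}_\theta\sqcap\E e_h.\lnot\nm{In}_\theta\ \\
(4) & G\sqcap\nm{Zero}\sqcap\nm{Row}_i\sq\E z_i.\top \qquad
      G\sqcap\nm{Col}_j\sq\V z.\lnot A_j\\
(5) & G\sqcap\nm{Fill}\sqcap\nm{Col}_j\sq\V s.A_j\\
(6) & G\sqcap\nm{Put}\sqcap\nm{Row}_i\sq\E w_i^-.\top \qquad
      G\sqcap\nm{Col}_j\sq\V w^-.\V s.A_j\\
\hline
\end{array}
\]
\caption{The RBox and the TBox of $\mO(P)$. Here $1\le i\le\rho$,
$0\le h\le\rho$, $1\le j\le\mu$ and $1\le g<\theta$. Axioms in which $p$ or $q$
has an index outside $1,\ldots,\rho$ are omitted.}
\label{tab:axioms}
\end{table}

Table~\ref{tab:axioms} defines an ontology $\mO(P)$ of size $O(|P|)$. The roles
$p_i$ and $q_i$ serve only to ensure, with linearly many axioms, that
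\[ e_h\sq_\mR r_i \quad\text{iff}\quad h\ne i. \]
If $P$ does not use $\ins{put}$, we omit (6), and then $\mO(P)$ is in \SH.
An element of an interpretation {\em carries} $Z$ if it satisfies $\V r_i.A_j$
for all $(i,j)\in Z$. It {\em represents} $(c,Z)$ if it carries $Z$ and
satisfies $[c]$.

If $P$ has two rows and does not use $\ins{fill}$, there is also an {\em \ALC
version} of $\mO(P)$, of size $O(|P|)$. In it, carrying $Z$ means satisfying a
concept name $A_{ij}$ for each $(i,j)\in Z$. It consists of (1)--(3), with $t$
in place of each $e_h$, and
\begin{equation}\tag{7}
\begin{gathered}
G\sqcap A_{ij}\sqcap\lnot\nm{Clr}_i\sq\V t.A_{ij},\qquad
G\sqcap\nm{Put}\sqcap\nm{Row}_i\sqcap\nm{Col}_j\sq\V t.A_{ij},\\
G\sqcap\nm{Zero}\sqcap\nm{Row}_i\sqcap\nm{Col}_j\sq\lnot A_{ij}.
\end{gathered}
\end{equation}

\begin{example}
Let $\rho=\mu=2$ and start with the empty matrix. The instructions
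$\ins{fill}(1)$, $\ins{clear}(2)$, $\ins{fill}(2)$ produce
$\{(1,1),(1,2),(2,2)\}$. Without $\ins{put}$, an entry $(i,j)$ is present iff
column $j$ has been filled since row $i$ was last cleared. The rows are then
ordered by inclusion, so $\{(1,1),(2,2)\}$ cannot arise. With inverse roles, the
concept $\E r_1^-.\V s.A_1\sqcap\E r_2^-.\V s.A_2$ forces exactly these two
entries. Informally, an element remembers an ordering in \SH and an arbitrary
matrix in \SHI.
\qed
\end{example}

We now state the results. Define
\[
f_L(n,k,\ell)=
\begin{cases}
\ell n & \text{if $L$ is basic,}\\
\ell n+n\log(k+2) & \text{if $L=\SH$,}\\
\ell n(k+1) & \text{if $L=\SHI$.}
\end{cases}
\]

\begin{theorem}\label{thm:upper}
Satisfiability of an $(n,k,\ell)$-knowledge base in $L$ is decidable in time
$2^{O(f_L(n,k,\ell))}$, and the tableau procedure of~\cite{Nguyen11} runs within
this bound. If the knowledge base is satisfiable, it has a model with at most
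$\ell\cdot2^{O(f_L(n,k,1))}$ elements.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a constant $\varepsilon>0$ with the following property. Fix $L$ and any
algorithm deciding $Cons$ in $L$. For all sufficiently large $n$ and all
$0\le k\le n$, the instances of $Cons$ in $L$ of size at most $n$ with at most
$k$ transitive role names include
\begin{enumerate}
\item one on which the algorithm makes at least $2^{\varepsilon f_L(n,k,1)}$
steps;
\item a satisfiable one all of whose models have at least
$2^{\varepsilon f_L(n,k,1)}$ elements.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:trans}
Consider polynomial-time translations of instances of $Cons$ into
equisatisfiable instances of $Cons$. The optimal worst-case output size for
inputs of size at most $n$ is $\Theta(n\log n)$ from \SH to any basic logic,
$\Theta(n^2)$ from \SHI to any basic logic, and $\Theta(n^2/\log n)$ from \SHI
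to \SH.
\end{corollary}

\begin{theorem}\label{thm:abox}
Let $d=3$ if $L=\SHI$, and $d=2$ otherwise. Let $0<\varepsilon<1$.
\begin{enumerate}
\item If $Sat$ in $L$ is decidable in time $2^{O(n^{d-\varepsilon})}$ for
$(n,n,n)$-knowledge bases, then 3-SAT with $N$ clauses is decidable in time
$2^{O(N^{1-\varepsilon/(2d)})}$.
\item If $Sat$ in $L$ is decidable in time $2^{O(n^{d-\varepsilon})}$ for
knowledge bases of total size $n$, the ABox included, then
$\mathrm{NTIME}(n^d)\subseteq\mathrm{DTIME}(2^{O(n^{d-\varepsilon/2})})$.
\item If $\mathrm{P}=\mathrm{NP}$, then $Sat$ in $L$ is decidable in time
$2^{O(f_L(n,n,1))}$ for $(n,n,n)$-knowledge bases.
\end{enumerate}
\end{theorem}

In the settings of both assertions 1 and 2, Theorem~\ref{thm:upper} gives time
$2^{O(n^d)}$. The conclusion of assertion~1 contradicts the Satisfiability
Hypothesis~\cite{SH26}, a weakening of the Exponential Time Hypothesis. We do
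not use the latter. The conclusion of assertion~2 would be a polynomial saving
in the exponent of exhaustive search, for all nondeterministic machines with the
given running time. Assertion~3 shows that making these lower bounds
unconditional would prove $\mathrm{P}\ne\mathrm{NP}$.

\section{Proofs of the Upper and Lower Bounds}\label{sec:proofs}

\subsection{Upper Bounds}

Fix an $(n,k,\ell)$-knowledge base in $L$. Let $\Sub$ be the set of subconcepts
of $\mT$ and $\mA$, so that $|\Sub|\le n$. Let
\[ B=\Sub\cup\{\V R.C\in H(\Sub)\mid R\text{ is transitive}\}. \]
Then $|B|\le(2k+1)n$, and $B=\Sub$ if $L$ is basic. For $X\subseteq H(\Sub)$ we
have $\Trans(X,R)\subseteq B$. If $L=\SH$, then also $\Trans(X,r^-)=\emptyset$
for every role name~$r$.

Let $\Reach(X_0)$ be the least family that contains $X_0$ and, with each $X$,
all sets $H(Y\cup\Keep(X,R))$ where $Y\subseteq\Sub$ and $R$ is a role.

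\begin{lemma}\label{lem:reach}
If $X_0=H(X_0)\subseteq H(\Sub)$, then $|\Reach(X_0)|\le2^{O(n\log(k+2))}$.
\end{lemma}

\begin{proof}
Consider a sequence $X_p=H(Y_p\cup\Keep(X_{p-1},R_p))$, $p\ge1$, with
$Y_p\subseteq\Sub$. Put $Y_0=X_0$. Let $M_p$ consist of the concepts $\V R.C$
such that $R$ is transitive and, for some $0\le i<p$, we have $\V R.C\in H(Y_i)$
and $R_{i+1},\ldots,R_p\sq_\mR R$.

We show by induction that $X_p=H(Y_p\cup M_p)$. This is clear for $p=0$. Let
$p\ge1$. A member $\V R.C$ of $M_p$ lies in
$H(Y_{p-1})\cup M_{p-1}\subseteq X_{p-1}$ and has $R_p\sq_\mR R$. Hence it lies
in $\Keep(X_{p-1},R_p)$. Conversely, let $\V S.C\in\Keep(X_{p-1},R_p)$. If
$\V S.C\in H(Y_{p-1})$, then $\V S.C\in M_p$. Otherwise $S\sq_\mR R$ for some
$\V R.C\in M_{p-1}$. Then $R_p\sq_\mR R$, so $\V R.C\in M_p$ and
$\V S.C\in H(M_p)$. This completes the induction.

Fix $p\ge1$. For a transitive role $R$, let $\alpha(R)$ be the largest
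$i\in\{1,\ldots,p\}$ with $R_i\not\sq_\mR R$, or $0$ if there is none. For
$D\in\Sub$, let $\beta(D)$ be the largest $i\in\{1,\ldots,p-1\}$ with
$D\in Y_i$, or $-1$ if there is none. For transitive $R$ we have $\V R.C\in M_p$
iff
\begin{itemize}
\item $\V R.C\in X_0$ and $\alpha(R)=0$, or
\item $\alpha(R)\le\beta(\V S.C)$ for some $\V S.C\in\Sub$ with $R\sq_\mR S$.
\end{itemize}
List the at most $2k$ transitive roles by nondecreasing $\alpha$. The set
$\{R\mid\alpha(R)=0\}$ and the sets $\{R\mid\alpha(R)\le\beta(D)\}$ are initial
segments of this list. So $M_p$ is determined by the list and at most $n+1$
numbers from $\{0,\ldots,2k\}$. Counting also the choices of $Y_p$, we get
$|\Reach(X_0)|\le1+2^n(2k)!\,(2k+1)^{n+1}$. Since $k\le n$, the lemma follows.
\qed
\end{proof}

Given sets $Y_a\subseteq\Sub$, one for each individual $a$, their {\em
completion} is the least family $(X_a)$ such that $Y_a\subseteq X_a=H(X_a)$ and
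$\Keep(X_a,R)\subseteq X_b$ for all $R(a,b)\in\mA$. There are at most
$2^{\ell n}$ completions.

\begin{lemma}\label{lem:elim}
Satisfiability is decidable in time $2^{O(f_L(n,k,\ell))}$. A satisfiable
knowledge base has a model with at most $\ell\cdot2^{O(f_L(n,k,1))}$ elements.
\end{lemma}

\begin{proof}
We use elimination in the style of~\cite{Pratt79}. A {\em candidate} consists of
a family $F$ and a set $X_a\in F$ for each individual $a$, as follows.
\begin{itemize}
\item If $L\ne\SH$, then $F=\{H(Y)\mid Y\subseteq B\}$ and the $X_a$ are
arbitrary.
\item If $L=\SH$, then $(X_a)$ is a completion and $F=\bigcup_a\Reach(X_a)$.
\end{itemize}
By Lemma~\ref{lem:reach} and the bounds on $|B|$, we have
$|F|\le\ell\cdot2^{O(f_L(n,k,1))}$, and all candidates can be generated in the
stated time.

For each candidate, delete from $F$ the sets that are not saturated or do not
include $\mT$. Then repeatedly delete any $X$ containing some $\E R.C$ for which
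no remaining $X'$ has $C\in X'$ and $X\to_R X'$. Accept if, for some candidate,
all $X_a$ remain, $C\in X_a$ for all $a\!:\!C\in\mA$, and $X_a\to_R X_b$ for all
$R(a,b)\in\mA$. In that case Lemma~\ref{lem:graph}, with $E(R)$ given by
$\to_R$, yields a model whose elements are the individuals and the remaining
sets.

Conversely, let $\mI$ be a model. For an element $x$, let $Y_x$ be the set of
members of $B$ (of $\Sub$, if $L=\SH$) that hold at $x$. Say that $X$ {\em
describes} $x$ if $X$ holds at $x$ and $Y_x\subseteq X$. Take
$X_a=H(Y_{a^\mI})$ or, if $L=\SH$, the completion of $(Y_{a^\mI})$. Then $X_a$
describes $a^\mI$. A member of $F$ that describes an element is saturated and
includes $\mT$.

Let $X,X'\in F$ describe $x,y$, where $(x,y)\in R^\mI$. If $L\ne\SH$, then
$X\to_R X'$, because transfers lie in $B$. If $L=\SH$, the same holds whenever
$R$ is a role name and $\Keep(X,R)\subseteq X'$. This gives the acceptance
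conditions on $\mA$. Moreover, if $X\in F$ describes $x$ and $y$ witnesses
$\E R.C\in X$ at $x$, then $X'=H(Y_y\cup\Keep(X,R))$ belongs to $F$, describes
$y$, contains $C$ and satisfies $X\to_R X'$. So no set describing an element is
ever deleted, and the algorithm accepts.
\qed
\end{proof}

We turn to the tableau procedure. We need the following facts from its
definition in~\cite[Section 3]{Nguyen11}. We do not distinguish a rule from its
version for assertions.
\begin{itemize}
\item A node has a triple of sets $\nm{Label}$, $\nm{RFmls}$ (reduced formulas)
and $\nm{DFmls}$ (disallowed formulas). They consist of assertions in {\em
complex} nodes and of concepts in {\em simple} nodes. Put
$\nm{AFmls}=\nm{Label}\cup\nm{RFmls}$. The root has the label
$\mA\cup\{a\!:\!C\mid C\in\mT,\ a\text{ occurs in }\mA\}$.
\item Nodes are {\em states} or {\em non-states}. The non-states are divided
into {\em local graphs}, one starting at the root and one at each successor of a
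state. Distinct states have distinct triples, and so do distinct nodes of one
local graph. In the first node of a local graph,
$\nm{RFmls}=\nm{DFmls}=\emptyset$.
\item A state has one successor for each $\E R.C$ or $a\!:\!\E R.C$ in its
label. The successor has the label $\{C\}\cup\Trans(X,R)\cup\mT$, where $X$ is
the label of the state, resp.\ the set of concepts it asserts of $a$.
\item The rules $(\sqcap)$ and $(\sqcup)$ move a formula to $\nm{RFmls}$ and add
its components to the label. The rule $(H)$ adds a member of $H(\nm{Label})$.
The rule $(\V')$ adds the transfers along a role assertion in both directions.
The rules $(\sqcap)$, $(H)$ and $(\V')$ have one conclusion and the highest
priority, and they apply as long as they enlarge $\nm{RFmls}$ or $\nm{AFmls}$.
\item When none of these four rules applies, the triple is copied to a state.
The rule $(conv)$ may later replace the edge to this state by edges to
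non-states, obtained by adding members of backward transfers $\Trans(X,R^-)$ to
$\nm{Label}$ and $\nm{DFmls}$. Here $R$ is the role of an existential
restriction of the state. The rule is used only if such a transfer is nonempty.
\item A node is expanded at most twice and changes its status a bounded number
of times. So the running time is polynomial in the input size and the number of
nodes.
\end{itemize}

\begin{lemma}\label{lem:tableau}
For any order of expansion, the tableau has $2^{O(f_L(n,k,\ell))}$ nodes.
\end{lemma}

\begin{proof}
Call a node {\em stable} if it is a state, or a non-state to which none of
$(\sqcap)$, $(H)$, $(\V')$ applies. Let $\tau$ be the number of distinct
triples of stable nodes. Let $\tau'\ge1$ bound the number of successors that a
stable non-state ever gets. There are at most $\tau$ states and at most
$1+\ell n\tau$ local graphs, each with at most $\tau$ stable nodes. Every other
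node lies on a chain of applications of the three rules, starting at the first
node of a local graph or at a successor of a stable non-state. Such a chain does
not branch and has polynomial length. It therefore suffices to bound $\tau$
and~$\tau'$.

Let $L\ne\SH$. Role assertions never change. All concepts in a triple belong to
$B$, except those added by $(H)$. These come from universal restrictions, which
stay in the label. So the label of a stable node is obtained by applying $H$ to
its part in $B$, separately for each individual. Hence
$\tau\le2^{O(\ell|B|)}$. The same bound holds for $\tau'$, since $(conv)$ adds
only formulas over $B$.

Let $L=\SH$. Backward transfers are empty, so $(conv)$ is never used,
$\nm{DFmls}$ is always empty, and we can take $\tau'=2$. For a complex stable
node put $X_a=\{C\mid a\!:\!C\in\nm{AFmls}\}$. This family is closed under the
two operations that define completions, and each member outside $\Sub$ was
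produced by one of them. So it is the completion of $(X_a\cap\Sub)$. For a
simple stable node we have $\nm{AFmls}=H(Y\cup\Keep(X,R))$, where
$Y=\nm{AFmls}\cap\Sub$. Here $X$ is $\nm{AFmls}$, or some $X_a$, of the state
preceding the local graph in which the node was created. By induction on the
order of creation, $\nm{AFmls}$ belongs to $\Reach(X_a)$ for some completion and
some $a$. Given $\nm{AFmls}$, there are at most $4^{\ell n}$ possible triples.
Lemma~\ref{lem:reach} now gives $\tau\le2^{O(\ell n+n\log(k+2))}$.
\qed
\end{proof}

Theorem~\ref{thm:upper} follows from Lemmas~\ref{lem:elim}
and~\ref{lem:tableau}.

\subsection{Soundness and Completeness of the Encoding}

\begin{lemma}[Soundness]\label{lem:sound}
In every model of $\mO(P)$, the represented positions form a closed set. In
particular, they are safe.
\end{lemma}

\begin{proof}
Let $x$ represent $(c,Z)$, and let $Z'$ be the result of the instruction of $c$.
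By~(1), the outputs of the circuit are correct at $x$ and the instruction is not
$\ins{fail}$. If it is $\ins{zero}(i,j)$, then by (4) $x$ has an $r_i$-successor
outside $A_j$, so $(i,j)\notin Z$. Hence the position is not bad.

Next, $x$ carries $Z'$. For $\ins{fill}(j)$ this follows from (5). For
$\ins{put}(i,j)$, by (6) $x$ has an $r_i$-predecessor satisfying $\V s.A_j$, and
so $x$ satisfies $\V r_i.A_j$ by transitivity. In all other cases
$Z'\subseteq Z$.

Let $\nm{Clr}_h$ be true at $x$. Each $(i,j)\in Z'$ has $i\ne h$, so
$e_h\sq_\mR r_i$. Thus every $e_h$-successor of $x$ carries $Z'$. By (1) and
(2), it represents a successor of $(c,Z)$. By (3), one successor is represented,
and both are if $c$ is universal. For the \ALC version, (7) directly gives the
two facts about the matrix.
\qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
$\mO(P)$ has a model $\mI_P$ in which every safe position is an element and
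represents itself.
\end{lemma}

\begin{proof}
The domain consists of the safe positions and elements $y_j,y'_j$ for
$1\le j\le\mu$. The name $G$ holds at the positions. The names of the circuit
are evaluated there according to the control word. The name $A_j$ holds
everywhere except at $y_j$. For each safe position we introduce the following
{\em basic edges}:
\begin{itemize}
\item an $e_h$-edge to each safe successor, where $\nm{Clr}_h$ is true;
\item a $z_i$-edge to $y_j$, if the instruction is $\ins{zero}(i,j)$;
\item a $w_i$-edge from $y'_j$, if the instruction is $\ins{put}(i,j)$.
\end{itemize}
Roles are interpreted by the least relations that contain the basic edges and
satisfy the RBox. So $r_i$ is the transitive closure of the union of $z_i$,
$w_i$ and the $e_h$ with $h\ne i$. The roles $s$, $t$, $z$, $w$ are the unions
of the $r_i$, $e_h$, $z_i$, $w_i$, respectively. Axioms (1)--(4) and the first
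axiom of (6) hold by construction.

We claim that a safe position $(c,Z)$ with result $Z'$ carries $Z\cup Z'$.
Suppose that $(i,j)\in Z\cup Z'$ and that $y_j$ is an $r_i$-successor of the
position. No edge enters $y'_1,\ldots,y'_\mu$ or leaves $y_1,\ldots,y_\mu$. So a
witnessing path consists of $e_h$-edges with $h\ne i$, followed by one
$z_i$-edge. No position on it executes $\ins{clear}(i)$. The last position thus
has $(i,j)$ in its matrix and executes $\ins{zero}(i,j)$. It is bad, a
contradiction.

The claim shows that each position represents itself, and it gives (5). Every
$r_i$-successor of $y'_j$ is a position executing $\ins{put}(i,j)$ or an
$r_i$-successor of such a position. By the claim it satisfies $A_j$. This gives
the second axiom of (6).

For the \ALC version, keep only the edges between positions, as $t$-edges, and
let $A_{ij}$ hold at $(c,Z)$ iff $(i,j)\in Z$.
\qed
\end{proof}

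\subsection{Lower Bounds for $Cons$}

By a {\em machine} we mean an alternating Turing machine with a read-only input
$x$, a {\em main tape} of $\lambda$ binary cells whose ends the head can detect,
and auxiliary tapes of length $O(\log\lambda)$. Every non-halting configuration
has two successors, and all branches halt, as can be ensured by counting steps.
We say that the machine accepts $(x,u)$ if it accepts $x$ when the main tape
initially holds $u$. We use the theorem of~\cite{CKS81} that
$\mathrm{ASPACE}(S)=\mathrm{DTIME}(2^{O(S)})$ for $S(n)\ge\log n$.

For $1\le\kappa\le m$ we define two codes $\code{u}$ of a tape content $u$. Each
is a matrix with $\kappa$ rows and $2m$ columns, named $j^+$ and $j^-$ for
$1\le j\le m$.
\begin{itemize}
\item The {\em direct code} has $\lambda=\kappa m$. Arrange $u$ row by row as an
array $(u_{ij})$ and let
\[ \code{u}=\{(i,j^+)\mid u_{ij}=1\}\cup\{(i,j^-)\mid u_{ij}=0\}. \]
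\item The {\em staircase code} has $\lambda=m\lfloor\log(\kappa+1)\rfloor$. Cut
$u$ into $m$ blocks of equal length, read them as numbers
$v_1,\ldots,v_m\in\{0,\ldots,\kappa\}$, and let
\[ \code{u}=\{(i,j^+)\mid i\le v_j\}\cup\{(i,j^-)\mid i\le\kappa-v_j\}. \]
\end{itemize}

\begin{lemma}\label{lem:sim}
Fix a machine $M$ and one of the two codes. Given $m$, $\kappa$ and $x$ with
$|x|\le m$, one can construct in time polynomial in $m$ a matrix program $P$
with $2\kappa$ rows and $|P|=O(m)$, and control words $c_0,c_1$, such that:
\begin{enumerate}
\item for every $u$, $(c_0,\code{u})$ is safe iff $M$ accepts $(x,u)$;
\item $(c_1,\emptyset)$ is safe iff $M$ accepts $(x,0^\lambda)$;
\item $P$ does not use $\ins{fill}$ for the direct code, and does not use
$\ins{put}$ for the staircase code.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix has $2\kappa$ rows and $4m$ columns. Its two diagonal blocks of
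format $\kappa\times2m$ are called {\em banks}, and entries outside them are
never tested. In assertion~1, $\code{u}$ lies in the first bank. Below, row and
column numbers are relative to a bank.

{\em Reading.} Suppose that a bank holds $\code{u}$. To read $u_{ij}$ in the
direct code, guess it existentially. Confirm the guess $0$ by
$\ins{zero}(i,j^+)$ and the guess $1$ by $\ins{zero}(i,j^-)$. To read $v_j$ in
the staircase code, guess the bits of a number $v$, and fail if $v>\kappa$.
Execute $\ins{zero}(v+1,j^+)$ unless $v=\kappa$. This is passed iff $v\ge v_j$.
Then execute $\ins{zero}(\kappa-v+1,j^-)$ unless $v=0$. This is passed iff
$v\le v_j$. In both codes exactly the correct guess avoids a bad position, and
the matrix is not changed.

{\em Writing.} For the direct code, clear all rows of the bank and then put the
required entries. For the staircase code, do the following for
$i=1,\ldots,\kappa$ in this order: execute $\ins{clear}(i)$, then
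$\ins{fill}(j^+)$ for all $j$ with $v_j=i$, and $\ins{fill}(j^-)$ for all $j$
with $\kappa-v_j=i$. At the end, $(i,j^+)$ is present iff column $j^+$ was
filled after row $i$ was cleared, that is, iff $i\le v_j$. The same argument
applies to $j^-$. In both codes the result does not depend on the old content of
the bank. The other bank has different rows and columns, so it is not affected.

{\em Simulating a move.} One bank is {\em current} and holds the code of the
main tape $u$. The control word stores the number of this bank, the state of
$M$, the head positions and the auxiliary tapes. If $M$ has accepted, $P$
executes $\ins{skip}$ forever. If $M$ has rejected, $P$ executes $\ins{fail}$.
Otherwise $P$ reads the scanned bit and chooses a transition, existentially or
universally as $M$ does. It then writes the code of the new tape into the other
bank. Whenever it needs a bit or a number $v_j$ of the new tape, it reads the
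corresponding one of $u$ and, if the scanned cell lies there, updates it.
Finally, the other bank becomes current.

Choices are taken from the last bit of the control word, which is ignored at
other times. By induction on the height of the computation tree, a position at
the start of a move is safe iff its configuration is accepting. Let $c_0$
correspond to the initial configuration. From $c_1$, the program writes
$\code{0^\lambda}$ into the first bank and continues as from $c_0$.

A control word has $O(\log m)$ bits. Given also the scanned symbol of $x$, the
next word, the mode and the instruction with binary indices are computable in
time polynomial in $\log m$. This takes a circuit of polylogarithmic size.
Looking up a symbol of $x$ and producing the outputs $\nm{Row}_i$, $\nm{Col}_j$,
$\nm{Clr}_h$ takes $O(m)$ gates, because all $2^g$ minterms of $g$ bits can be
computed together with $O(2^g)$ gates.
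\qed
\end{proof}

Let $K(M,x)$ be $\mO(P)$ with the ABox $\{a\!:\![c_1]\}$. It is an instance of
$Cons$ of size $O(m)$. By Lemmas~\ref{lem:sound}--\ref{lem:sim}, it is
satisfiable iff $M$ accepts $(x,0^\lambda)$. We have three versions of it:
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
\text{logic} & \text{code} & \text{transitive role names} & \lambda\\
\hline
\ALC & \text{direct, }\kappa=1 & 0 & m\\
\SH & \text{staircase} & 2\kappa & m\lfloor\log(\kappa+1)\rfloor\\
\SHI & \text{direct} & 2\kappa & m\kappa
\end{array}
\]

Let $U$ be a deterministic universal Turing machine such that, if $x$ starts
with the description of an algorithm $D$, then $U$ simulates $T\ge|x|$ steps of
$D$ on $x$ in $O(T^2)$ steps, with a constant depending on $D$. The language of
words $x\#^{\sigma-|x|}$ such that $U$ accepts $x$ within $2^\sigma$ steps is
decidable in time $2^{O(\sigma)}$, hence in alternating space $O(\sigma)$. So
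there are a machine $M_0$ and a constant $\eta$ such that, for
$\sigma=\lfloor\lambda/\eta\rfloor\ge|x|$,
\begin{equation}\tag{8}
K(M_0,x)\text{ is satisfiable}\quad\text{iff}\quad
U\text{ accepts $x$ within $2^\sigma$ steps.}
\end{equation}

\begin{proof}[of Theorem~\ref{thm:lower}]
Choose $m=\Theta(n)$ so that the instances below have size at most $n$. If $L$
is basic or $k<2$, use the \ALC version. Otherwise use the version for $L$ with
$\kappa=\min(\lfloor k/2\rfloor,m)$. Since $k\le n$, in all cases
$\lambda=\Omega(f_L(n,k,1))$, with an absolute constant.

For assertion~1, define an algorithm $D$ as follows. Its input $x$ consists of
the description of an algorithm, the name of a version, and $m,\kappa$ in
binary. It constructs $K(M_0,x)$, runs the given algorithm for $Cons$ on it, and
accepts iff the answer is ``unsatisfiable''. Now let $x$ consist of the
description of $D$ itself and the chosen parameters. Then $|x|=O(\log m)$, while
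$\sigma\ge\lfloor m/\eta\rfloor$. Suppose that the given algorithm makes at most
$2^{\sigma/3}$ steps on $K(M_0,x)$. Then $D$ halts on $x$ in
$m^{O(1)}+O(2^{\sigma/3})$ steps. For $m$ above a threshold independent of $k$,
$U$ thus halts on $x$ within $2^\sigma$ steps. By (8), $K(M_0,x)$ is satisfiable
iff $D$ accepts $x$, that is, iff $K(M_0,x)$ is unsatisfiable. This
contradiction proves assertion~1.

For assertion~2, let $M_1$ choose all bits of its main tape universally, make
one more move, and accept. Take $x$ to be empty. Then $K(M_1,x)$ is satisfiable.
Consider any of its models and any $u\in\{0,1\}^\lambda$. By
Lemma~\ref{lem:sound}, we can follow from $(c_1,\emptyset)$ the universal
choices that produce $u$ while staying among the represented positions. All
guesses on the way are correct, since these positions are safe. We reach a
represented position $(c_u,Z_u)$ at the start of the last move, whose current
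bank holds $\code{u}$.

Suppose that one element represents $(c_u,Z_u)$ and $(c_{u'},Z_{u'})$ with
$u\ne u'$. Then $c_u=c_{u'}$, and the element also represents
$(c_u,Z_u\cup Z_{u'})$. The last move reads the whole current bank. A guess is
confirmed for the union only if it is confirmed for both matrices, so no guess
is confirmed at a place where $u$ and $u'$ differ. Hence
$(c_u,Z_u\cup Z_{u'})$ is not safe, contrary to Lemma~\ref{lem:sound}. The model
therefore has at least $2^\lambda$ elements.
\qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:trans}]
Put $g_L(n)=f_L(n,n,1)$. Suppose that a translation from $L$ to $L'$ has
worst-case output size $p(n)$. By Theorem~\ref{thm:upper}, $Cons$ in $L$ is then
decidable in time $n^{O(1)}+2^{O(g_{L'}(p(n)))}$. Theorem~\ref{thm:lower} gives
$g_{L'}(p(n))=\Omega(g_L(n))$, and the three lower bounds follow.

Conversely, let $x$ be the description of the algorithm of Lemma~\ref{lem:elim},
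adapted to skip that description, followed by the instance. Then
$|x|=O(n\log n)$, and $U$ halts on $x$ in $2^{O(g_L(n))}$ steps. Let $m$ be a
sufficiently large constant multiple of the claimed output size. Use the \ALC
version if $L'$ is basic, and the \SH version with $\kappa=m$ if $L'=\SH$. Then
$|x|\le\min(m,\sigma)$ and $2^\sigma$ exceeds the running time of $U$. By (8),
$K(M_0,x)$ is the required translation.
\qed
\end{proof}

\subsection{Lower Bounds for $Sat$}

We now give every individual its own main tape. We use the direct code, in \ALC
with $\kappa=1$ if $d=2$, and in \SHI with $\kappa=m$ if $d=3$. Thus
$\lambda=m^{d-1}$. Let $m$ be divisible by $8$, and cut the tape into eight {\em
segments} of equal length. For $d=3$, each segment consists of whole rows.

A {\em network} is a nonempty loopless multigraph whose edges have colors from
$1,\ldots,7$, with distinct colors at each vertex, together with a set of {\em
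pins}. A pin prescribes a bit for one cell of the eighth segment at one vertex,
and no cell is pinned twice at a vertex. A {\em solution} for $(M,x)$ assigns to
each vertex $a$ a word $u_a\in\{0,1\}^\lambda$ such that $M$ accepts $(x,u_a)$,
the pins are respected, and $u_a,u_b$ agree on segment $\gamma$ whenever $a,b$
are joined by an edge of color~$\gamma$.

\begin{lemma}\label{lem:net}
Fix $M$. Given $x$ with $|x|\le m$ and a network with $\nu$ vertices and $\pi$
pins, one can construct, in time polynomial in $m+\nu+\pi$, a knowledge base
that is satisfiable iff the network has a solution for $(M,x)$. It has ontology
size $O(m)$, at most $\nu+2m$ individuals and total size $O(m+\nu+\pi)$. It is
in \ALC if $d=2$ and in \SHI if $d=3$.
\end{lemma}

\begin{proof}
Take $P$ from Lemma~\ref{lem:sim}. All rows and columns below are those of the
first bank. Orient the edges arbitrarily. The ABox contains $a\!:\!\nm{Start}$
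for each vertex $a$, and $l_\gamma(a,b)$ for each edge of color $\gamma$ from
$a$ to $b$.

Let $d=3$. Add to $\mO(P)$ the axioms $l_\gamma\sq r_i$ for the rows $i$ of
segment $\gamma$, and
\[
\nm{Start}\sq\E e_0.[c_0]\sqcap\bigsqcap_{i\le m}\E r_i^-.W,\qquad
W\sq\bigsqcap_{j\le m}(\V s.A_{j^+}\sqcup\V s.A_{j^-}).
\]
For each of the $2m$ columns $j$, add an individual $o_j$ and the assertion
$o_j\!:\!\V s.A_j$. A pin at $a$ requires a certain entry $(i,j)$ to belong to
$\code{u_a}$. Express it by $r_i(o_j,a)$. The size bounds are clear.

Consider a model. By the two displayed axioms and transitivity, each vertex $a$
carries $\code{u'_a}$ for some word $u'_a$. Obtain $u_a$ from $u'_a$ as follows.
Give the pinned cells their prescribed values and, for each assertion
$l_\gamma(b,a)$, replace segment $\gamma$ by that of $u'_b$. Segment $\gamma$ of
$u'_b$ is itself not replaced, as $b$ has only one edge of that color. So the
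words respect the pins and the edges. By the role assertions and transitivity,
$a$ carries $\code{u_a}$. Hence an $e_0$-successor of $a$ represents
$(c_0,\code{u_a})$. By Lemmas~\ref{lem:sound} and~\ref{lem:sim}, $M$ accepts
$(x,u_a)$.

Conversely, let $(u_a)$ be a solution. The positions $(c_0,\code{u_a})$ are
safe. Extend $\mI_P$ by the individuals and by elements $y_{a,i}$, one for each
vertex $a$ and row $i$. The new elements satisfy every $A_j$ and do not satisfy
$G$. Let $\nm{Start}$ hold at the vertices and $W$ at the $y_{a,i}$. Add as
basic edges the role assertions, an $r_i$-edge from $y_{a,i}$ to $a$, and an
$e_0$-edge from $a$ to $(c_0,\code{u_a})$. Close the roles under the RBox. No
new edge leaves an old element, and there is no new $w$-edge. So $\mO(P)$
remains true.

An $r_i$-path from a vertex $a$ to $y_j$ first leads to a vertex $b$, possibly
$a$ itself, such that $\code{u_a}$ and $\code{u_b}$ have the same row $i$. It
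then passes through $(c_0,\code{u_b})$, which carries $\code{u_b}$. Hence
$(i,j)\notin\code{u_a}$. This shows that $a$ carries $\code{u_a}$. The
$s$-successors of $y_{a,i}$ are $a$ and its $r_i$-successors. As $\code{u_a}$
contains $(i,j^+)$ or $(i,j^-)$ for each $j\le m$, the axiom for $W$ holds. The
$s$-successors of $o_j$ are the vertices $a$ with some $r_i(o_j,a)$ in the ABox,
and their $r_i$-successors for that $i$. They satisfy $A_j$ because the pins are
respected. So we have a model.

Let $d=2$. Add to the \ALC version of $\mO(P)$ the axioms
\[
\nm{Start}\sq\E t.[c_0]\sqcap\bigsqcap_{j\le m}(A_{1j^+}\sqcup A_{1j^-}),\qquad
\nm{Start}\sqcap A_{1j}\sq\V t.A_{1j}\sqcap\V l_\gamma.A_{1j},
\]
the latter for each column $j$, with $\gamma$ the segment of its cell. Express a
pin by $a\!:\!A_{1j}$. A model yields a solution as above. Given a solution, add
the vertices and the role assertions to $\mI_P$. Let $a$ satisfy $\nm{Start}$
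and exactly the $A_{1j}$ with $(1,j)\in\code{u_a}$, and add a $t$-edge from $a$
to $(c_0,\code{u_a})$. This is a model.
\qed
\end{proof}

We use three known results. First, if $\omega$ is a power of two, a sorting
network with $\omega$ inputs and $O(\omega\log^2\omega)$ comparators can be
constructed in polynomial time~\cite{Batcher68}. Second, let the wires of a
sorting network carry sorted lists of a common length, and let each comparator
merge its two lists and output the lower and the upper half. Then the
concatenation of the output lists is sorted~\cite{BS78},
\cite[Section 5.3.4]{Knuth}. Third, for each language in $\mathrm{NTIME}(n^d)$
one can compute in polynomial time, from a word $x$ of length $n$, a 3-CNF
$\varphi_x$ with $O(n^d\log n)$ clauses that is satisfiable iff $x$ is in the
language~\cite{Cook88}.

\begin{proof}[of Theorem~\ref{thm:abox}]
For large $m$, let $\omega$ be the largest power of two not exceeding
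$m/\log^2m$. Choose $g=\Theta(\lambda/\log m)$ so that a segment can hold a tag
of constant length and $3g$ literals over $m^4$ variables. Put
\[ N_m=\omega g=\Theta(m^d/\log^3m). \]
Let $\varphi$ be a 3-CNF with at most $N_m$ clauses. Number its variables
consecutively, repeat a clause to get exactly $N_m$ clauses, and split them into
$\omega$ blocks of $g$ clauses. Order the literals so that each variable is
immediately followed by its negation.

Build a network from a sorting network with $\omega$ inputs. Its vertices are a
{\em source} for each input, the comparators, and a {\em sink} for each output.
Its edges are the wires and an edge between any two consecutive sinks. There are
$O(m)$ vertices. Each has degree at most $4$, so the edges can be colored
greedily with $7$ colors. At each vertex pin a tag, giving the kind of the
vertex and the function of each incident color. The segment corresponding to an
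edge is read as a list of $g$ literals. The machine $M$ checks the following.
\begin{itemize}
\item At the $i$-th source, the outgoing list is sorted and contains a literal
of every clause of the $i$-th block.
\item At a comparator, the outgoing lists are the lower and the upper half of
the merge of the incoming lists.
\item At a sink, the list on the wire is copied to the edge to the next sink, if
there is one. This list, together with the list from the previous sink if there
is one, contains no complementary literals.
\end{itemize}
We specify below how a source obtains its block. The checks take time polynomial
in $m$. They can thus be done in alternating logarithmic space, on the auxiliary
tapes of $M$.

The network has a solution iff $\varphi$ is satisfiable. Given a satisfying
assignment, choose a true literal in each clause and pass the resulting lists
through the network. Conversely, in a solution the sinks hold, in sorted order,
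literals that meet every clause. If a variable and its negation both occurred,
they would occur at two adjacent places. These lie in one list or in two
consecutive lists, which a sink would detect. So all the literals can be made
true.

For assertion~1, let $x$ be empty and pin each block at its source. Given a
3-CNF with $N$ clauses, take the least admissible $m$ with $N_m\ge N$. Then
$m^d=O(N\log^3N)$. Lemma~\ref{lem:net} yields an equisatisfiable
$(n,n,n)$-knowledge base with $n=O(m)$. The assumed algorithm decides it in time
$2^{O(m^{d-\varepsilon})}\le2^{O(N^{1-\varepsilon/(2d)})}$.

For assertion~2, fix a language in $\mathrm{NTIME}(n^d)$ and let $|x|=n$. Take
$\varphi=\varphi_x$ and $m=8n\lceil\log n\rceil^3$. For large $n$, $\varphi_x$
has at most $N_m$ clauses. At a source pin only the number of its block, and let
$M$ compute the block from $x$. There are now $O(m+\omega\log m)=O(m)$ pins, so
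the knowledge base has total size $O(m)$. The assumed algorithm decides it in
time $2^{O(m^{d-\varepsilon})}\le2^{O(n^{d-\varepsilon/2})}$.

For assertion~3, by Theorem~\ref{thm:upper} a model can be guessed and checked
in nondeterministic time $2^{O(f_L(n,n,1))}$. If $\mathrm{P}=\mathrm{NP}$,
padding gives a deterministic algorithm whose time is polynomial in this bound.
\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

We have determined the exponent of $Cons$ up to a constant factor, for each
logic between \ALC and \SHI and each number of transitive roles. For this
problem, the worst-case running time of Nguyen's cut-free procedure is within a
polynomial of that of any algorithm, in all eight logics at once. For $Sat$, the
exponent is at most quadratic as soon as one of the three features of \SHI is
dropped. With all three, its degree cannot be brought below three without the
consequences listed in Theorem~\ref{thm:abox}.

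Our lower bounds for $Sat$ are conditional and fix only the degree of the
exponent. They leave room for savings by subpolynomial factors. The translations
in Corollary~\ref{cor:trans} simulate a decision procedure. It would be useful
to have a direct elimination of transitivity from \SH of size $O(n\log n)$ that
keeps the structure of the ontology.

\end{document}
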